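# Pointwise or Hard: A Rice Theorem for Persistent Explainability Queries on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity-based comparisons of interpretability have so far depended on the choice of an explainability query. We remove this dependence for a large class of exact queries on models with a fixed number of real-valued features. We call these queries *persistent*. They include every query that is invariant under monotone rescalings, or under measure-preserving rearrangements, of the features that fix finitely many reference values. We prove that a persistent query either is *pointwise*, meaning that it is determined by the values and gradients of the model at finitely many fixed points whenever the model is affine near them, or is NP-hard on ReLU networks under randomized reductions. We then determine the cost of the hard queries architecture by architecture. Assume a nonuniform version of the Exponential Time Hypothesis, and take any persistent query that is not pointwise but can be answered in polynomial time from a list of the model's linear pieces. On every architecture whose layers have a minimum width linear in the number of features, its circuit complexity is polynomially related to the product of the layer widths. All such queries therefore agree on which classes of these architectures are tractable.

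## 1 Introduction

Suppose that a brewery uses a neural network to accept or reject each batch from three readings: temperature, acidity and sugar content. A batch is rejected, and the brewer asks why. The vendor of the network could reply in several ways:

1. *Near these readings, the score falls twice as fast with temperature as it does with acidity.*
2. *No change of acidity alone would have saved this batch.*
3. *Of all possible batches at this temperature, exactly 7% are accepted.*

The first reply is cheap, as it needs one gradient. The other two say more, and both are intractable for deep networks. The vendor might hope that some fourth kind of reply is both cheap and informative about the network away from a few points. Hardness results for individual queries, however many, cannot rule this out.

The same issue arises when comparing models. Barceló, Monet, Pérez and Subercaseaux [3] call one class of models more *c-interpretable* than another, with respect to a query, if the query has lower complexity on it. They separated trees and linear models from neural networks for specific queries. For one query they also separated shallow from deep networks, assuming that the W(Maj)-hierarchy is strict. They closed by asking for a comparison that does not rest on a particular choice of queries.

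**Our contributions.** We give such a comparison for exact queries on models with a fixed number $d$ of real features. We impose one condition on queries, *persistence* (Section 2). Roughly, if removing an isolated part of the model changes the answer, then it still does so after that part has been moved. Persistence requires no query language and no linearity. It holds for the real-valued versions of all the queries in [3], for SHAP scores under the uniform distribution, and for the distance to the nearest counterfactual (Section 3).

Our first result is a dichotomy (Section 4). A persistent query either depends only on finitely many values and gradients, on networks that are affine near the relevant points, or it is NP-hard under randomized reductions. So among persistent queries, and unless $\mathrm{NP}=\mathrm{RP}$, the vendor has no fourth kind of reply.

Our second result identifies a query-independent measure of interpretability (Section 5). Consider hidden layers of widths $n_1,\dots,n_t$, each at least a threshold $w_d=O(d)$. Under nonuniform ETH, every persistent query that is not pointwise needs circuits of size $(n_1\cdots n_t)^{\Omega(1)}$. This is tight for all queries that are easy once the linear pieces are listed. At depth $t$ and width $n$, randomized SETH gives the sharper time bound $n^{t-O(1)}$. Lower bounds of the form $n^{\Omega(t)}$ were previously known for particular verification problems [9].

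The main difficulty is that we know almost nothing about the query. We start from two networks on which its answers differ, and they may differ almost everywhere. From them we must produce one network with exponentially many disjoint modifications that change the answer, arranged so that a small network can select among them. We discuss earlier work and limitations in Section 6. The longer proofs are sketched in the body and given in full in the appendix.

## 2 A framework without a fixed query

**Models and instances.** Fix $d\ge1$. An *instance* is a point of $[0,1]^d$. A *model* is a function $F:[0,1]^d\to\mathbb R$ that has a *piece list*. This is a finite partition of the cube into convex sets, each given by strict or weak rational linear inequalities, together with a rational affine function equal to $F$ on each set. An instance $z$ is *positive* if $F(z)\ge0$, and we write $\mathrm{step}(F)$ for the resulting 0/1 classifier.

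**Explainability queries.** A *query* $Q$ maps each model to a binary string. The instance being explained, and any other parameters, are fixed as part of the query. This only strengthens our lower bounds. A query is *explicit* if it can be answered in polynomial time from any piece list.

Each query comes with finite sets $L_1,\dots,L_d\subseteq[0,1]\cap\mathbb Q$ of *landmarks*, each containing $0$ and $1$. For a query about an instance $x$, one typically takes $L_i=\{0,x_i,1\}$. Let $\Gamma=L_1\times\dots\times L_d$. A *gap* of feature $i$ is an open interval between consecutive elements of $L_i$.

A *network function* is a model computed by a ReLU network with rational weights. It is *regular* if it is affine on a neighborhood, within the cube, of each point of $\Gamma$. Regularity holds whenever no neuron has preactivation exactly zero at a point of $\Gamma$.

**Definition 1.** A query is *pointwise* if it has the same answer on any two regular network functions with the same values and gradients on $\Gamma$.

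**Persistence.** Let $J$ be a closed rational interval inside a gap of feature $i$, and let $S$ be a closed rational interval in the interior of $J$. A *slide* consists of two network functions $B$ and $P$ such that

$$B(z)=0\ \text{ if } z_i\in J,\qquad P(z)=0\ \text{ if } z_i\notin S .$$

Thus $P$ is an isolated part of $B+P$, with blank space on both sides. A rational shift $s$ is *admissible* if $S+s$ lies in the interior of $J$. For such $s$, let $P_s(z)=P(z-se_i)$ if $z_i\in S+s$, and $P_s(z)=0$ otherwise.

**Definition 2.** A query $Q$ is *persistent* if there are a constant $\kappa$ and, for each gap, a direction (left or right) with the following property. For every slide in that gap with $Q(B+P)\ne Q(B)$, we have $Q(B+P_s)\neq Q(B)$ for all but at most $\kappa$ admissible shifts $s$ in that direction.

**Complexity assumptions.** Throughout, *NP-hard* means that $\mathrm{NP}\subseteq\mathrm{RP}^Q$. By *nonuniform ETH* we mean the following circuit form of the Exponential Time Hypothesis [15]. There is $\delta_0>0$ such that, for all sufficiently large $\mu$, deciding satisfiability of 3-CNFs with $\mu$ clauses requires Boolean circuits of size at least $2^{\delta_0\mu}$.

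Let $s_k$ be the infimum of those $\delta$ for which $k$-SAT on $m$ variables has a randomized $O(2^{\delta m})$-time algorithm, and let $s_\infty=\lim_k s_k$. Randomized ETH implies $s_\infty>0$, and randomized SETH states that $s_\infty=1$.

## 3 Models, queries and main results

### 3.1 Specific models

**Perceptrons and decision trees.** The score of a perceptron is an affine function. A decision tree has linear threshold tests at its internal nodes and rational numbers at its leaves. Both come with a piece list of polynomial size.

**Multilayer perceptrons.** An MLP has fully connected hidden layers with activation $\mathrm{relu}(y)=\max(0,y)$, rational weights and biases, and an affine output. Its *architecture* is the tuple $\mathbf n=(n_1,\dots,n_t)$ of its hidden layer sizes. Its *depth* is $t$ and its *width* is $\max_k n_k$. We write

$$|\mathbf n|=n_1+\dots+n_t,\qquad \Pi(\mathbf n)=n_1\cdots n_t .$$

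### 3.2 Specific queries

A query is *ordinal* if $Q(F\circ h)=Q(F)$ whenever $h$ applies to one feature an increasing, rational, piecewise linear bijection of $[0,1]$ that fixes the landmarks. It is *rearrangement invariant* if the same holds for the landmark-fixing bijections that are translations on each of finitely many rational intervals.

The main queries of [3] have the following real-valued versions, where $x\in\Gamma$.

| Query | Answer | Invariance |
|---|---|---|
| MinimumChangeRequired | Can the class of $x$ be changed by altering at most $k$ features? | ordinal |
| MinimumSufficientReason | Is the class of $x$ forced by some $k$ of its features? | ordinal |
| CountCompletions | The volume of positive instances agreeing with $x$ on a given set of features | rearrangement |

Other ordinal queries include checking a sufficient reason, monotonicity, and robustness on a box with corners in $\Gamma$. So does every first-order sentence that compares values of a feature only by order, with one another or with landmarks, while scores may enter arbitrary polynomial inequalities. SHAP scores and probabilistic sufficient reasons under the uniform distribution are rearrangement invariant.

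**Proposition 3.** *The following queries are persistent:*

1. *every ordinal query;*
2. *every rearrangement invariant query;*
3. *the $\ell_1$, squared $\ell_2$, or $\ell_\infty$ distance from $x\in\Gamma$ to the instances of the other class;*
4. *every finite tuple of integrals $\int_R qF$ or $\int_R q\,\mathrm{step}(F)$, where $q$ is a rational polynomial and $R$ is a box with corners in $\Gamma$.*

All the concrete queries above are explicit. For first-order sentences this is the polynomial data complexity of constraint queries [16]. For distances and integrals it follows from convex programming and triangulation in fixed dimension.

Failure to be pointwise is usually immediate. Compare the constant $1$ with a function that equals $1$ near $\Gamma$ and $-1$ outside a small neighborhood of $\Gamma$. This one pair works for all three queries in the table, provided that $k\ge1$, that $k<d$, and that some feature is left free, respectively. Gradient saliency at $x$, and occlusion against a baseline in $\Gamma$, are pointwise.

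### 3.3 Main interpretability theorems

In the following statements, $w_d=O(d)$ is a width that does not depend on the query.

**Theorem 4.** *Let $Q$ be a persistent query.*

1. *If $Q$ is pointwise, then on regular MLPs it reduces in polynomial time to its restriction to one fixed architecture. In particular, it takes polynomial time on regular MLPs if it is explicit.*
2. *If $Q$ is not pointwise, then it is NP-hard under randomized reductions, even on regular MLPs of width $w_d$.*

This gives the folklore comparisons for all such queries at once.

**Corollary 5.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Every explicit, persistent query that is not pointwise can be answered in polynomial time on perceptrons, on decision trees and on MLPs of any fixed depth, but not on all MLPs.*

To compare individual architectures, let $\mathrm{cost}_Q(\mathbf n)$ be the least size of a fan-in two Boolean circuit that answers $Q$ on all regular MLPs with architecture $\mathbf n$. The circuit receives each weight and bias as a quotient of two $|\mathbf n|^2$-bit integers, and its size counts its input nodes.

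**Theorem 6.** *Assume nonuniform ETH, and let $Q$ be persistent and not pointwise. There is $\delta>0$ such that*

$$\mathrm{cost}_Q(\mathbf n)\ \ge\ \Pi(\mathbf n)^{\delta}$$

*for every architecture $\mathbf n$ with all $n_k\ge w_d$. If $Q$ is explicit, then also $\mathrm{cost}_Q(\mathbf n)\le\Pi(\mathbf n)^{C}$ on these architectures, for a constant $C$.*

**Corollary 7.** *Assume nonuniform ETH. Let $\mathcal A$ be any set of architectures with all $n_k\ge w_d$. On the regular MLPs with architecture in $\mathcal A$, the following are equivalent:*

1. *some persistent query that is not pointwise takes polynomial time;*
2. *every explicit query takes polynomial time;*
3. *$\Pi(\mathbf n)\le|\mathbf n|^{O(1)}$ for $\mathbf n\in\mathcal A$.*

Finally, we measure the price of depth. Let $e_Q(t)$ be the infimum of those $e\ge2$ for which a bounded-error algorithm answers $Q$ in time $O(n^e\,\mathrm{poly}(b))$ on regular MLPs of depth $t$, width $n$ and $b$-bit weights.

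**Theorem 8.** *Let $Q$ be persistent and not pointwise. There is a constant $c$ such that $e_Q(t)\ge s_\infty\,(t-c)$ for all $t$. If $Q$ is explicit, then $e_Q(t)=O(t)$.*

For explicit queries, randomized ETH thus gives $e_Q(t)=\Theta(t)$, an infinite hierarchy by depth. Randomized SETH gives $e_Q(t)\ge t-c$. The coefficient of $t$ cannot be raised: for $d=1$, scanning the pieces decides whether a positive instance exists with exponent $t+O(1)$.

## 4 The complexity of persistent queries

### 4.1 Upper bounds

**Proposition 9.** *(1) A piece list of an MLP $\mathcal M$ with architecture $\mathbf n$ can be computed in time $\prod_k(n_k+1)^d\cdot\mathrm{poly}(|\mathcal M|)$, where $|\mathcal M|$ is the bit size of $\mathcal M$. (2) From a regular MLP one can compute, in polynomial time, a regular MLP of a fixed architecture with the same values and gradients on $\Gamma$.*

Item (1) is the usual enumeration of linear regions (see [9]). Since $|\mathbf n|\le\Pi(\mathbf n)$ and $n_k+1\le n_k^2$ when all $n_k\ge2$, it gives the upper bounds in Corollary 5 and Theorems 6 and 8. Item (2) gives Theorem 4(1).

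### 4.2 Finding many modifications that matter

For the rest of Sections 4 and 5, fix a persistent query $Q$ that is not pointwise. Fix regular network functions $F$ and $G$ that agree near $\Gamma$ and have $Q(F)\ne Q(G)$. Let $A$ be a positive integer bounding $|F|$ and $|G|$ on the cube. The constants in $O(d)$ and $O(d+\nu)$ below are absolute, while all other constants may depend on $Q$.

Let $m$ be a sufficiently large integer and $N=2^m$. A function is *simple* if it is given by an MLP of depth $O(1)$ and width $O(d)$ with $O(m)$-bit weights.

An *array* consists of a feature $i$, rationals $a$ and $p>0$ of $O(m)$ bits, and simple functions $B(z)$ and $D(z,y)$. For $z$ in the cube and $y\in\mathbb R$ we require

$$|D(z,y)|\le A,\qquad D(z,y)=0\ \text{ unless }\ a+\tfrac p4\le y\le a+\tfrac{3p}4 .$$

The *variants* of the array are

$$B_j(z)=B(z)+D(z,\,z_i-jp),\qquad 0\le j<N .$$

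They modify $B$ on disjoint, equally spaced slabs. The array is *sensitive* if $Q(B_j)\neq Q(B)$ for at least $N/4$ indices $j$.

**Proposition 10.** *A randomized $\mathrm{poly}(m)$-time algorithm, making $O(m)$ calls to $Q$ on simple regular functions, outputs at most five arrays such that, with probability at least $1/4$, one of them is sensitive. In each output array, $B$ is regular and every variant agrees with $B$ near $\Gamma$.*

*Proof sketch.* Erasing $F$ and $G$ away from $\Gamma$ makes them equal, so erasing some wide slab changes the answer. We first erase a thin slab at a random position beside it. Either this often changes the answer, which gives a sensitive array, or we gain some blank space at no cost. We then widen the blank space and find by bisection a much thinner part whose removal changes the answer. A second random cut either gives a sensitive array or detaches this part. The detached part fits into the first blank space in $N$ disjoint ways, and by persistence almost all of them change the answer. ∎

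### 4.3 Selecting modifications with a network

A *system* $\Phi$ is a set of $\nu\ge 1$ linear inequalities in $m$ Boolean variables, with integer coefficients of $O(m)$ bits. We identify assignments with integers $0\le j<N$. Given an array, let

$$B_\Phi=B+\sum_{j\text{ solves }\Phi}(B_j-B).$$

Since $Q$ need not be continuous, we have to compute this function exactly on the whole cube.

**Proposition 11.** *There is a constant $c$ with the following property. For any positive integers $\ell_1+\dots+\ell_r=m$, the function $B_\Phi$ is computed by an MLP of depth $r+c$ with $O(m)$-bit weights. Layer $k\le r$ has at most $3\cdot2^{\ell_k}+O(d+\nu)$ neurons, and each other layer has $O(d+\nu)$. If its width is $n$, the MLP can be built in time $n^2\,\mathrm{poly}(m,\nu)$.*

*Proof sketch.* Layer $k$ reads $\ell_k$ bits of the index $j$ from $z_i$ and adds their contribution to each inequality. Because the network is continuous, this decoding fails near the borders between slabs. A triangle wave, computed alongside, switches the modification off there. ∎

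We take $c$ to be at least the depth of the simple functions in Proposition 10.

**Proposition 12.** *There is a randomized algorithm with oracle $Q$ that always rejects a system with no solution, and accepts a system with exactly one solution with probability at least $1/16$. It makes $O(m)$ calls, all on regular MLPs that fit the bounds of Proposition 11, and runs in time $n^2\,\mathrm{poly}(m,\nu)$.*

*Proof.* Replace each variable $\xi$ of $\Phi$ by $1-\xi$, independently with probability $1/2$. Run the algorithm of Proposition 10, and accept if $Q(B_\Phi)\ne Q(B)$ for one of its arrays.

If there is no solution, then $B_\Phi=B$ and we reject. If there is exactly one solution $j$, then $B_\Phi=B_j$, and $j$ is uniform and independent of the arrays. We then accept with probability at least $\frac14\cdot\frac14$. ∎

Narrow layers cannot store one number per clause, so we compress formulas into single equations. The next lemma combines the standard reduction to Subset Sum with the isolation technique of Valiant and Vazirani [19].

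**Lemma 13.** *From a 3-CNF with $\mu$ clauses one can compute, in randomized polynomial time, a list of $O(\mu)$ linear equations. Each has between $2\mu$ and $8\mu$ Boolean variables and $O(\mu)$-bit integer coefficients. If the formula is unsatisfiable, none of the equations has a solution. Otherwise, with probability at least $1/8$, one of them has exactly one solution.*

An equation is a system with $\nu=2$. Let $g_d=O(d)$ bound the terms $O(d+\nu)$ of Proposition 11 for $\nu=2$, as well as the width of simple functions. We set $w_d=\max(2g_d,64)$.

Apply Proposition 12 to each equation of Lemma 13, with all $\ell_k=1$. This decides 3-SAT in randomized polynomial time with one-sided error, using calls on MLPs of width at most $6+g_d\le w_d$. Theorem 4(2) and Corollary 5 follow.

## 5 Results for MLPs in terms of their architecture

Proposition 11 lets us divide the variables among the layers freely. We now give each layer as many as it can read.

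*Proof of the lower bound in Theorem 6.* Let $T=\mathrm{cost}_Q(\mathbf n)$, so that $T\ge|\mathbf n|\ge64$. We must show that $\Pi(\mathbf n)\le T^{O(1)}$.

Put $\bar\ell_k=\lfloor\log_2n_k\rfloor-3$. Since $n_k\ge w_d$, we have

$$3\cdot2^{\bar\ell_k}+g_d\le n_k\qquad\text{and}\qquad\bar\ell_k\ge\tfrac13\log_2n_k .$$

Let $M=\sum_{k\le t-c}\bar\ell_k$, where an empty sum is zero. Then

$$\Pi(\mathbf n)\le8^M|\mathbf n|^c\le 8^M\,T^c. \tag{1}$$

If $M$ is below a constant, we are done. So assume that $M$ is large, and let $\mu=\lfloor M/8\rfloor$.

Given a 3-CNF with $\mu$ clauses, each equation from Lemma 13 has $m\le M$ variables. Write $m=\ell_1+\dots+\ell_r$ with $r\le t-c$ and $1\le\ell_k\le\bar\ell_k$. After padding, every MLP queried in Proposition 12 has architecture exactly $\mathbf n$. Its weights have $O(M)\le|\mathbf n|^2$ bits, because $|\mathbf n|\ge M$ is large. The circuit of size $T$ can therefore answer all calls.

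We obtain a randomized circuit of size $T\cdot|\mathbf n|^{O(1)}$. It rejects every unsatisfiable formula and accepts every satisfiable one with probability at least $1/128$. Repeating it $\mathrm{poly}(\mu)$ times and fixing the random bits, as in [1], gives a deterministic circuit of size $T^{O(1)}$. Nonuniform ETH yields $2^{\delta_0\mu}\le T^{O(1)}$. Hence $8^M\le T^{O(1)}$, and (1) completes the proof. ∎

In Corollary 7, Theorem 6 shows that (1) implies (3), and Proposition 9 shows that (3) implies (2). For the remaining implication, take the query asking whether a positive instance exists.

*Proof of the lower bound in Theorem 8.* Define $\sigma_k$ like $s_k$, but for $k$-CNFs promised to have at most one satisfying assignment. Calabro, Impagliazzo, Kabanets and Paturi [8] proved that $\lim_k\sigma_k=s_\infty$.

We may assume $r=t-c\ge1$. Let $e>e_Q(t)$. A $k$-CNF on $m$ variables is a system of $\nu=O(m^k)$ inequalities. Split $m$ into $r$ nearly equal parts. The MLPs in Proposition 12 then have depth $t$ and width $O(2^{m/r})$. We answer each call with the assumed algorithm, reducing its error by repetition. This solves the promise problem in randomized time $2^{em/r}\,\mathrm{poly}(m)$. Thus $\sigma_k\le e/r$ for every $k$, and $e\ge s_\infty r$. ∎

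## 6 Discussion and concluding remarks

**Related work.** The comparison of model classes through query complexity is due to Barceló et al. [3]. Logics that express whole families of queries were introduced for Boolean models by Arenas et al. [2], and studied for real-valued networks by Grohe et al. [11].

Several individual problems are known to be NP-hard for networks with one real input. These include verification [5] and testing whether the function is nonzero [12]. Verification remains hard at width four [7]. The closest quantitative results are those of Froese, Grillo, Hertrich and Stargalla [9], who prove ETH lower bounds of $n^{\Omega(t)}$ in fixed dimension for positivity, surjectivity and Lipschitz constants. Each of these reductions is designed for its own problem. Theorem 6 covers every persistent query that is not pointwise, on every sequence of widths above the threshold.

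Analogues of Rice's theorem are known for counting properties of circuits [6, 13] and for first-order properties of automata networks [10]. Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani [14] showed that deciding a property with high sensitivity at an easy function yields a satisfiability algorithm. Proposition 12 follows their idea. Our new step is Proposition 10, which derives structured sensitivity from persistence and a single pair of networks. Proposition 11 combines bit extraction [4] with the folding maps of [17, 18].

**Limitations.** Some hypothesis on the query is necessary. For $d=1$, the query that evaluates $F$ at $\min(1,\max(0,F(0)))$ takes polynomial time, yet it is not pointwise for any choice of landmarks. We do not claim persistence for integrated gradients or for Gaussian smoothing.

Regularity cannot be dropped from Theorem 4(1) unless $\mathrm P=\mathrm{NP}$. For $d=2$, asking whether $F$ vanishes near the origin is explicit, ordinal and pointwise. Take a one-input network, clamp its input to $[0,1]$, and multiply all biases by a second input. This reduces the zero test of [12] to that query.

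Removing randomization from Theorem 4(2) would prove $\mathrm{NP}\subseteq\oplus\mathrm P$. Indeed, for $d=1$ the parity of the number of components of the positive set is ordinal and not pointwise. It lies in $\oplus\mathrm P$, because left endpoints of components are short rationals that can be recognized in polynomial time.

Our bounds concern exact answers in the worst case. Some of the hard queries, such as CountCompletions, can be approximated additively by sampling. Real features are also essential: a query that inspects only $\{0,1\}^d$ is pointwise. The Boolean setting of [3], where $d$ grows, and the strictness of the W(Maj)-hierarchy are therefore not settled here. A classification of persistent queries by their approximability is a natural next problem.

## 7 Broader impact

This work is theoretical. It limits the guarantees that a general explanation tool can offer, but it does not show that any particular deployed network is hard to explain.

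## References

[1] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[2] M. Arenas, D. Báez, P. Barceló, J. Pérez, and B. Subercaseaux. Foundations of symbolic languages for model interpretability. *NeurIPS*, 2021.

[3] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.

[4] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

[5] S. Bassan, M. Moshkovitz, and G. Katz. Additive models explained: A computational complexity approach. arXiv:2510.21292, 2025.

[6] B. Borchert and F. Stephan. Looking for an analogue of Rice's theorem in circuit complexity theory. *Mathematical Logic Quarterly*, 46(4), 2000.

[7] O. Bournez, J. Cohen, L. Cohen, and A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092, 2026.

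[8] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *JCSS*, 74(3), 2008.

[9] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, extended version, 2026.

[10] G. Gamard, P. Guillon, K. Perrot, and G. Theyssier. Rice-like theorems for automata networks. *STACS*, 2021.

[11] M. Grohe, C. Standke, J. Steegmans, and J. Van den Bussche. Query languages for neural networks. arXiv:2408.10362, 2024.

[12] M. Grohe, C. Standke, J. Steegmans, and J. Van den Bussche. Recursive querying of neural networks via weighted structures. arXiv:2601.03201, 2026.

[13] L. Hemaspaandra and J. Rothe. A second step towards complexity-theoretic analogs of Rice's theorem. *TCS*, 244, 2000.

[14] R. Impagliazzo, V. Kabanets, A. Kolokolova, P. McKenzie, and S. Romani. Does looking inside a circuit help? *MFCS*, 2017.

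[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4), 2001.

[16] P. Kanellakis, G. Kuper, and P. Revesz. Constraint query languages. *JCSS*, 51(1), 1995.

[17] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

[18] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[19] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *TCS*, 47, 1986.

# Appendix

Appendix A describes how we build MLPs. Appendices B to E prove Propositions 3, 9, 10 and 11, and Appendix F proves Lemma 13.

## Appendix A. Simulating register programs with MLPs

A *program* has $R$ real registers, initialized to affine functions of the input. A *step of cost $q$* evaluates $q$ ReLUs of affine functions of the registers. It then overwrites the registers with affine functions of their old contents and of these $q$ values.

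Since $y=\mathrm{relu}(y)-\mathrm{relu}(-y)$, such a step is a hidden layer with $2R+q$ neurons. Idle steps and unused neurons pad the result to any deeper architecture whose layers are wide enough. In our programs every ReLU reads $O(d)$ registers. Hence $O(m)$-bit coefficients give $O(m)$-bit weights.

For $\lambda\ge0$, define

$$\mathrm{clip}(y,\lambda)=\max(-\lambda,\min(\lambda,y))=\mathrm{relu}(y+\lambda)-\mathrm{relu}(y-\lambda)-\lambda .$$

This is one step of cost two. So is $\mathrm{dist}(y,[u,v])=\mathrm{relu}(u-y)+\mathrm{relu}(y-v)$.

Every network function is a difference of two maxima of finitely many rational affine functions. This follows by induction on the layers: such differences are closed under linear combinations, and $\mathrm{relu}(f-g)=\max(f,g)-g$. A running maximum needs one register, and one ReLU per update. The fixed functions $F$ and $G$ are therefore simple, with a width bound that does not depend on them. These formulas also extend $F$ and $G$ to all of $\mathbb R^d$.

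## Appendix B. Proof of Proposition 3

Consider a slide $B,P$ with intervals $S$ and $J$, and an admissible shift $s$.

**Items 1 and 2.** Suppose that a bijection $h$ of feature $i$ is the identity outside $J$ and sends $y$ to $y-s$ on the interior of $S+s$. By continuity, $P$ vanishes when $z_i$ is an endpoint of $S$. It follows that $(B+P)\circ h=B+P_s$.

An increasing such $h$ is obtained by linear interpolation on the rest of $J$. A rearrangement is obtained by cyclically rotating the half-open interval from the least to the greatest point of $S\cup(S+s)$. Both maps fix the landmarks. So in either case $Q(B+P_s)=Q(B+P)$, and $Q$ is persistent with $\kappa=0$.

**Item 3.** Each gap lies on one side of $x_i$, and we choose the direction towards $x_i$. All the functions involved have the same value at $x$.

Suppose that $x$ is negative. Any instance with $z_i\in J$ is at least as far from $x$ as the instance obtained by moving $z_i$ to the endpoint of $J$ nearer to $x_i$. The latter has score $0$, and hence is positive, under both $B$ and $B+P$. So $Q(B+P)=Q(B)$ and there is nothing to prove.

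Suppose that $x$ is positive. The negative set of $B+P_s$ is $\{B<0\}\cup(\{P<0\}+se_i)$. If $Q(B+P)\ne Q(B)$, then the second set is strictly closer to $x$ than the first when $s=0$. Shifting it towards $x_i$ does not increase its distance.

**Item 4.** Fix one of the integrals. The gap is either disjoint from the $i$-th side of $R$ or contained in it. In the first case, adding $P_s$ to $B$ does not change the integral. In the second, it changes the integral by

$$\int_R q(z+se_i)P(z)\,dz\qquad\text{or}\qquad-\int_{R\cap\{P<0\}}q(z+se_i)\,dz .$$

This is a polynomial in $s$ of degree at most $\deg q$. If it is nonzero at $s=0$, it has at most $\deg q$ zeros. ∎

## Appendix C. Proof of Proposition 9

**Item 1.** Process the neurons layer by layer. Split each current set according to whether the next preactivation is $>0$ or $\le0$, and discard empty sets by linear programming.

On a set produced by the first $k-1$ layers, the $n_k$ preactivations of layer $k$ are affine. They realize at most $\sum_{j\le d}\binom{n_k}{j}\le(n_k+1)^d$ patterns there. All coefficients have bit length polynomial in $|\mathcal M|$. The time bound follows.

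**Item 2.** One-sided directional derivatives can be propagated through an MLP in polynomial time. The derivative of $\mathrm{relu}(g)$ is $g'$ if $g>0$, it is $0$ if $g<0$, and it is $\mathrm{relu}(g')$ if $g=0$. We can thus compute, for each $\gamma\in\Gamma$, the affine function $f_\gamma$ that agrees with the MLP near $\gamma$.

Let $A'>0$ bound all $|f_\gamma|$ on the cube, and let $\varepsilon$ be a quarter of the shortest gap length. The function

$$\sum_{\gamma\in\Gamma}\mathrm{clip}\Big(f_\gamma(z),\ A'\,\mathrm{relu}\big(2-\|z-\gamma\|_1/\varepsilon\big)\Big)$$

equals $f_\gamma$ within $\ell_1$-distance $\varepsilon$ of each $\gamma$. It is computed by an MLP whose architecture depends only on $d$ and $\Gamma$. ∎

## Appendix D. Proof of Proposition 10

Fix a rational $\eta>0$ such that every gap is longer than $2\eta$, and $F=G$ at all instances within $\ell_\infty$-distance $\eta$ of $\Gamma$. Set

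$$\theta=\frac{\eta}{64N^2},\qquad\rho=\frac{\theta}{8N}.$$

### D.1 Cuts

For a closed interval $U$ of values of feature $i$, let $\lambda_U(y)=(A/\rho)\,\mathrm{dist}(y,U)$. The *cut* of a function $H$ along $U$ is

$$H[U](z)=\mathrm{clip}\big(H(z),\lambda_U(z_i)\big).$$

We use three immediate properties.

- $H[U]$ vanishes where $z_i\in U$, and its value always lies between $0$ and that of $H$.
- If $|H(z)|\le A$ and $\mathrm{dist}(z_i,U)\ge\rho$, then $H[U](z)=H(z)$.
- Two successive cuts clip at the smaller of the two bounds. In particular, $H[U][V]=H[V]$ when $U\subseteq V$ are intervals of the same feature.

By Appendix A, a function obtained from $F$ or $G$ by $O(1)$ cuts with $O(m)$-bit endpoints is simple. So is the difference of two such functions.

### D.2 A common cut

The following subroutine receives two functions $H_1,H_2$, each obtained from $F$ or $G$ by $O(1)$ cuts. It also receives an interval $[a,a+Np]$ of feature $i$, with $p\ge8\rho$. Let

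$$K_j=\big[a+(j+\tfrac38)p,\ a+(j+\tfrac58)p\big],\qquad0\le j<N .$$

For each $H\in\{H_1,H_2\}$, the subroutine outputs the array with

$$B=H,\qquad D(z,y)=\mathrm{clip}\big(H(z),\lambda_{K_0}(y)\big)-H(z).$$

This is an array because $\rho\le p/8$, and its variants are the functions $H[K_j]$.

The subroutine then picks $K$ uniformly among the $K_j$. If $Q(H_1[K])=Q(H_1)$ and $Q(H_2[K])=Q(H_2)$, it returns $K$. Otherwise the whole algorithm stops. By a union bound:

$(\star)$ Either one of the two arrays is sensitive, or the subroutine returns with probability at least $1/2$.

### D.3 The algorithm

**Step 1: find a wide cut that matters.** For every feature and each of its gaps $(l,l')$, cut along $[l+\eta,l'-\eta]$. Apply these cuts one at a time to $F$, and likewise to $G$.

The two final functions vanish outside the $\eta$-neighborhood of $\Gamma$ and agree on it, so they are equal on the cube. Since $Q(F)\neq Q(G)$, one of the cuts changes the answer. With $O(1)$ calls we find a function $H$, a feature $i$ and an interval $I=[l+\eta,l'-\eta]$ such that

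$$Q(H)\ne Q(H[I]).$$

All further cuts are in feature $i$. We assume that Definition 2 assigns the direction *left* to the gap $(l,l')$. Otherwise, we mirror the remaining steps.

**Step 2: create blank space.** Run the subroutine on $H$, $H[I]$ and the interval $[l+\eta/2,\ l+3\eta/4]$. Here $p=\eta/(4N)\ge8\rho$. Suppose that it returns $K=[u,v_0]$. Then

$$v_0-u=\frac{\eta}{16N}=4N\theta\qquad\text{and}\qquad Q(H[K])\neq Q(H[I][K]).$$

The interval $W=[u,\ l'-\eta]$ contains $I$, so $H[W]=H[I][W]$. Hence there is $H'\in\{H,H[I]\}$ with $Q(H'[K])\ne Q(H'[W])$, and we find it with $O(1)$ calls.

**Step 3: bisect.** For $y\ge v_0$, let $E_y$ be the cut of $H'$ along $[u,y]$. The answers at $y=v_0$ and $y=l'-\eta$ differ. Repeatedly halve this range, keeping a half whose endpoints have different answers. After $O(m)$ calls we have $O(m)$-bit rationals $v,v'$ with

$$v_0\le v<v'\le l'-\eta,\qquad v'-v\le\theta,\qquad Q(E_v)\ne Q(E_{v'}).$$

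**Step 4: detach a thin part.** Run the subroutine on $E_v$, $E_{v'}$ and the interval $[v',v'+\theta]$. Here $p=\theta/N=8\rho$. Suppose that it returns $K'=[\alpha,\beta]$, and put $B=E_\beta$.

Since $Q(E_v[K'])\ne Q(E_{v'}[K'])$, we can find $v^*\in\{v,v'\}$ with $Q(E_{v^*}[K'])\neq Q(B)$. Define

$$P=E_{v^*}[K']-B,\qquad S=[v^*,\alpha],\qquad J=[u,\beta].$$

For every real $y\notin S$, the distance from $y$ to $[u,v^*]\cup K'$ equals its distance to $J$. So the formula for $P$ vanishes whenever $z_i\notin S$, even outside the cube. Also $|P|\le A$ on the cube, as $P$ is a difference of two numbers lying between $0$ and $H'(z)$.

The function $B$ vanishes where $z_i\in J$. The interval $J$ lies in the gap, and $S$ lies in its interior. Thus $B,P$ is a slide with $Q(B+P)\neq Q(B)$, and $S$ has length at most $2\theta$.

**Step 5: move the part.** For $0\le j<N$, let $s_j=u+(4j+1)\theta-v^*$. Then

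$$S+s_j\subseteq[u+(4j+1)\theta,\ u+(4j+3)\theta]\subseteq(u,v_0).$$

As $v_0\le v^*$, the $s_j$ are distinct admissible shifts to the left.

Output the array with base function $B$, with $a=u$ and $p=4\theta$, and with $D(z,y)$ equal to $P$ evaluated at $z$ after replacing $z_i$ by $y-s_0$. Its variants are $B+P_{s_j}$. By persistence, at least $N-\kappa$ of them have an answer different from $Q(B)$. For large $m$, this array is sensitive.

### D.4 Analysis

The algorithm outputs at most five arrays and makes $O(m)$ calls, all on simple functions. If it reaches Step 5, it outputs a sensitive array. Apply $(\star)$ to Step 2 and then, conditionally on the outcome, to Step 4. This shows that a sensitive array is output with probability at least $1/4$.

Every cut and every shifted part changes values only at instances having some coordinate at distance more than $\eta/4$ from all landmarks of that feature. Hence all queried functions, base functions and variants agree with $F$ within distance $\eta/4$ of $\Gamma$. In particular, they are regular. ∎

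## Appendix E. Proof of Proposition 11

Put $y=(z_i-a)/p$. For $0\le j<N$, call $[j+\frac18,j+\frac78]$ the *core* of $j$, and $[j+\frac14,j+\frac34]$ its *center*. The modification $B_j-B$ vanishes unless $y$ is in the center of $j$.

Let $b_k=2^{\ell_k}$ and $N_k=b_{k+1}\cdots b_r$, so that $N_0=N$ and $N_r=1$. Write $j=\sum_kj_kN_k$ with digits $0\le j_k<b_k$. Our program keeps $z$ in its registers. Its first $r$ steps perform the following three tasks in parallel.

**Reading the digits.** Start with $y_0=y$. For $1\le q<b_k$, step $k$ computes

$$\chi_{k,q}=\mathrm{relu}\big(8(y_{k-1}-qN_k)+1\big)-\mathrm{relu}\big(8(y_{k-1}-qN_k)\big),$$

and it sets $y_k=y_{k-1}-N_k\sum_q\chi_{k,q}$.

Suppose that $y=j+f$ lies in the core of $j$. We claim that $y_k=(j\bmod N_k)+f$ for all $k$. Assume this for $k-1$. If $j_k\ge q$, then $y_{k-1}\ge qN_k$ and $\chi_{k,q}=1$. If $j_k<q$, then $y_{k-1}\le qN_k-\frac18$ and $\chi_{k,q}=0$. So $\sum_q\chi_{k,q}=j_k$, which proves the claim. In particular,

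$$a+p\,y_r=z_i-jp\qquad\text{on the core of }j. \tag{2}$$

**Evaluating the system.** Each inequality has the form $\varphi_0+\sum_k\varphi_k(j_k)\le0$, where the $\varphi_k$ take $O(m)$-bit integer values. We give it a register, initially $\varphi_0$, to which step $k$ adds

$$\varphi_k(0)+\sum_{q=1}^{b_k-1}\big(\varphi_k(q)-\varphi_k(q-1)\big)\chi_{k,q}.$$

On the core of $j$, this expression equals $\varphi_k(j_k)$.

After step $r$, one more step computes the sum $V$ of the ReLUs of these $\nu$ registers. We have $V\ge0$ everywhere. On the core of $j$, we have $V=0$ if $j$ solves $\Phi$, and $V\ge1$ otherwise.

**Locating the cores.** For even $b$, let $Z_b$ be the function that vanishes outside $[0,1]$ and linearly interpolates the values $Z_b(q/b)=q\bmod2$ for $0\le q\le b$. It is a linear combination of $b+1$ ReLUs.

For even $b'$, the function $Z_{b'}$ maps each of its $b'$ segments affinely onto $[0,1]$. Since $Z_b(1-x)=Z_b(x)$, it follows that $Z_b\circ Z_{b'}=Z_{bb'}$.

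Start a register at $y/N$ and apply $Z_{b_k}$ to it in step $k$. Afterwards apply $Z_2$. The result is $\tau=Z_{2N}(y/N)$. It equals $2\,\mathrm{dist}(y,\mathbb Z)$ for $y\in[0,N]$, and $0$ otherwise.

**The output.** With $O(1)$ further steps, compute $g=\mathrm{relu}(4\tau-1-3V)$ and output

$$B(z)+\mathrm{clip}\big(D(z,\,a+p\,y_r),\ Ag\big).$$

We check that the second summand equals $B_\Phi-B$ in each of four cases.

1. If $y$ is in no core, then $\tau<\frac14$ and $V\ge0$. So $g=0$ and the summand is $0$.
2. If $y$ is in the core of a non-solution, then $\tau\le1$ and $V\ge1$. So again $g=0$.
3. If $y$ is in the core of a solution but outside its center, then by (2) the value of $D$ is $0$.
4. If $y$ is in the center of a solution $j$, then $\tau\ge\frac12$ and $V=0$, so $g\ge1$. As $|D|\le A$, clipping has no effect. By (2), the summand is $B_j(z)-B(z)$.

The program has $O(d+\nu)$ registers. Step $k\le r$ has cost $2(b_k-1)+(b_k+1)\le3b_k$, and each remaining step has cost $O(d+\nu)$. All coefficients have $O(m)$ bits and are given by the formulas above. Appendix A now yields the required MLP within the stated time. ∎

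## Appendix F. Proof of Lemma 13

Let the formula have variables $\xi_1,\dots,\xi_v$, where $v\le3\mu$. For clause $k$, introduce Boolean variables $\alpha_k,\beta_k$ and the expression

$$R_k=(\text{sum of the literals of clause }k)-1-\alpha_k-2\beta_k ,$$

where a negated variable is read as $1-\xi$. We always have $|R_k|\le4$. The equation $R_k=0$ has exactly one solution $(\alpha_k,\beta_k)$ if the clause is satisfied, and none otherwise.

For each $h\in\{2,\dots,v+2\}$, choose $c_0,\dots,c_v$ independently and uniformly from $\{0,\dots,2^h-1\}$. Let

$$R_{\mu+1}=c_0+\sum_{i=1}^vc_i\xi_i-2^h\zeta ,$$

where $\zeta$ is an integer written in binary with $\lceil\log_2(v+1)\rceil$ new Boolean variables. Output the equation

$$\sum_{k=1}^{\mu+1}5^{k-1}R_k=0 .$$

It has between $2\mu$ and $8\mu$ variables, and $O(\mu)$-bit coefficients. Reducing modulo $5$ repeatedly shows that it holds exactly when all $R_k$ vanish. Its solutions therefore correspond bijectively to the satisfying assignments with $c_0+\sum_ic_i\xi_i\equiv0\pmod{2^h}$.

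Each assignment meets this congruence with probability $2^{-h}$, and these events are pairwise independent. Indeed, the difference of the sums for two distinct assignments contains some $\pm c_i$, so it is uniform modulo $2^h$. The term $c_0$ then makes the first sum uniform independently of that difference.

Suppose that the formula has $X\ge1$ satisfying assignments. For some $h$ in our range, $\lambda=X2^{-h}$ lies in $[\frac14,\frac12]$. For this $h$, exactly one of them meets the congruence with probability at least

$$X2^{-h}\big(1-(X-1)2^{-h}\big)\ \ge\ \lambda(1-\lambda)\ \ge\ \tfrac18 .$$

This proves the lemma. ∎
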